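# Bounding the Cost of Estimating the Hessian: Curvature Propagation Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature Propagation (CP) estimates the Hessian diagonal of a least-squares function with relative mean squared error $1/k$, using $O(k)$ passes through its computational graph. We show that for every $\epsilon>0$ there are graphs on which this accuracy costs $k^{1-\epsilon}$ passes. The bound covers every randomized algorithm built from arithmetic, square roots and comparisons, including biased algorithms designed for the particular graph. For the trace we obtain $k^{1/2-\epsilon}$ passes, nearly matching Hutch++. For indefinite Hessians in $n$ variables, beating the estimate zero by one percent already costs $\Omega(n^{1-\epsilon})$ passes, almost as much as exact computation. The main step is a general theorem that turns an accurate estimator into circuits converging to an exact computation. We combine it with the recently developed method of Euclidean tensor prices.

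## 1. Introduction

Preconditioning and Score Matching both call for the diagonal or the trace of a Hessian. For a function of $n$ variables these can be computed from $n$ Hessian-vector products (Pearlmutter, 1994), which is usually too expensive. In practice one spends a few passes through the computational graph and accepts a noisy answer.

Building on Chapelle and Erhan (2011), Martens, Sutskever and Swersky (2012) introduced Curvature Propagation for this purpose and gave two kinds of evidence that it is hard to improve. Their Theorem 4.1 compares its variance with that of other rank-1 estimators obtained by factoring the Hessian. Their Theorem 6.1 shows that bounded depth circuits cannot compute the exact diagonal with constant overhead. Neither result excludes an estimator that uses the graph in an entirely different way and reaches the accuracy of $k$ samples at a far smaller cost.

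In this paper we exclude such estimators. We determine the worst-case trade-off between cost and relative error, up to an arbitrarily small loss in the exponent:

| Function | Target | Relative mean squared error | Passes that suffice | Passes required |
|---|---|---|---|---|
| least squares | diagonal | $1/k$ | $O(k)$, by CP | $k^{1-\epsilon}$ |
| least squares | trace | $1/k$ | $O(\sqrt k)$, by Hutch++ | $k^{1/2-\epsilon}$ |
| indefinite | either | $1-\gamma$ | $O(\gamma n)$ | $\gamma n^{1-\epsilon}$ |

The lower bounds count all operations, with one pass meaning the cost of one evaluation of the function. They use no complexity conjecture and put no restriction on how the algorithm accesses the graph. Their one deep external ingredient is the existence of Euclidean tensor prices, quoted as Theorem 5.2.

## 2. The cost of an estimate

We first fix the model and then state the two main results. They are derived in Section 6 from the results of Sections 4 and 5, whose proofs are in the appendix.

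### 2.1. Setting and notation

Let $f$ be a function of $z\in\mathbb R^n$ that also depends on real parameters, such as weights or data. We say that $f$ has *size* $s$ if a graph with at most $s$ additions, subtractions and multiplications computes it from $z$, the parameters and constants. Let $H$ be its Hessian with respect to $z$. Our functions are quadratic in $z$, so $H$ depends only on the parameters. These form the input of the estimator.

A deterministic algorithm is a finite *algebraic computation tree*. Each step does one of three things:

- it loads an input or a real constant;
- it applies one of $+,-,\times,\div,\sqrt{\ }$ to earlier values;
- it branches on the sign of an earlier value.

Each leaf names some of the computed values as outputs. No input may lead to an undefined operation.

A *randomized algorithm* is a distribution over trees, with outputs and running time jointly measurable in the randomness and the input. Random real numbers are thus available as constants. The *cost* is the supremum over inputs of the expected number of steps. The algorithm may depend arbitrarily on the graph of $f$. All variants of CP fit this model, as do adaptive methods and fast matrix multiplication.

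### 2.2. Least-squares functions

Suppose that $f(z)=\frac12\|Az\|^2$, where the graph computes $Az$ by operations linear in $z$. CP back-propagates a standard Gaussian vector $v$ and returns $(A^\top v)_i^2$. This has mean $H_{ii}$ and variance $2H_{ii}^2$. The average of $2k$ samples therefore costs $O(ks)$ and satisfies

$$\mathbb E(\hat H_{ii}-H_{ii})^2\le H_{ii}^2/k\qquad\text{for all } i \text{ and all inputs.}\tag{1}$$

**Theorem 2.1.** *Fix $\epsilon>0$ and let $k$ be sufficiently large.*

*(a) There is an explicit function of this form, with at most $k$ variables and size $s\le k^{O_\epsilon(1)}$, for which every randomized algorithm satisfying (1) has cost at least $k^{1-\epsilon}s$.*

*(b) There is also such a function for which every randomized algorithm that estimates $\operatorname{tr}H$ with mean squared error at most $(\operatorname{tr}H)^2/k$ on all inputs has cost at least $k^{1/2-\epsilon}s$.*

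Unused variables can be added freely, and $O(n)$ passes give the exact answer. Hence the worst-case cost of (1) is $\min(n,k)^{1-o(1)}$ passes.

The accuracy in (b) is attained by Hutch++ (Meyer et al., 2021). It uses $O(\sqrt k)$ Hessian-vector products and $O(nk)$ further operations, and the latter are negligible for our function.

### 2.3. Indefinite Hessians

For a general graph, CP uses a complex matrix $S$ with $SS^\top=H$. Theorem 4.1 of Martens et al. (2012) again gives the value $2H_{ii}^2$, but this needs care. For the complex sample $X=(Sv)_i^2$, that value is $\mathbb E(X-\mathbb EX)^2$, with no absolute value.

To find the actual error, write row $i$ of $S$ as $a+\mathrm ib$. Then $a^\top b=0$ and $H_{ii}=\|a\|^2-\|b\|^2$, so

$$\operatorname{Var}(\operatorname{Re}X)=2\|a\|^4+2\|b\|^4=H_{ii}^2+(\|a\|^2+\|b\|^2)^2 .$$

This can be arbitrarily large compared with $H_{ii}^2$. The next theorem shows that no cheap estimator can restore a variance of order $H_{ii}^2$.

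**Theorem 2.2.** *Fix $\epsilon>0$ and let $n$ be sufficiently large. There is an explicit quadratic function of $n$ variables, of size $s\le n^{O_\epsilon(1)}$, with the following property. Let $h$ be either $\operatorname{diag}H$ or $\operatorname{tr}H$, and let $1/n\le\gamma\le1$. Every randomized algorithm satisfying*

$$\mathbb E\|\hat h-h\|^2\le(1-\gamma)\|h\|^2\qquad\text{on all inputs}\tag{2}$$

*has cost at least $\gamma n^{1-\epsilon}s$. The same holds for every unbiased algorithm with $\mathbb E\|\hat h-h\|^2\le(1/\gamma-1)\|h\|^2$ on all inputs.*

Both statements are nearly tight. Compute $h$ exactly with probability $\gamma$, and otherwise return zero. This gives (2) at cost $O(\gamma ns)$, and dividing the answer by $\gamma$ gives the unbiased version.

## 3. The hard functions

Fix an integer $j\ge32$, and put $m=j^2$ and $L=6m^2$. Take a grid with $m$ rows and $4L$ columns. In each of the first $j$ rows, add a *wrap edge* from the last column to the first. The resulting graph $\mathcal G$ has $d=4mL$ vertices.

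Edges take labels in $[Q]=\{1,\dots,Q\}$, where $Q$ will grow while $j$ stays fixed. Each vertex carries a table of parameters, with one entry for each labelling of its incident edges. Let $\theta$ collect all these entries. The *weight* of a labelling is the product of the $d$ entries it selects.

Now cut each wrap edge into a left stub and a right stub, and put $n=Q^j$. For $a,b\in[Q]^j$, let $\Phi_{ab}(\theta)$ be the total weight of the labellings that have $a$ on the right stubs and $b$ on the left stubs. Then $\Phi$ is an $n\times n$ matrix of polynomials of degree $d$. Its trace is the total weight of all labellings of $\mathcal G$.

To compute $\Phi z$, regard $z$ as a table indexed by the left stubs. Absorb the vertices one at a time, column by column and from top to bottom. The current table is always indexed by at most $m+1$ edges. Each new entry is a sum over the labels of at most two edges. The total cost is therefore $O_j(Q^{m+3})$.

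Our two functions are

$$f_{\rm ls}(z)=\tfrac12\|(\Phi(\theta)-C)z\|^2,\qquad f_{\rm ind}(z)=\tfrac12z^\top\Phi(\theta)z-\tfrac12\sum_aC_az_a^2 .\tag{3}$$

The extra parameter $C$ is a matrix in the first and a vector in the second. Both functions have size $s=O_j(Q^{m+3})$. The Hessian diagonal of $f_{\rm ls}$ consists of the squared column norms of $\Phi-C$. That of $f_{\rm ind}$ has entries $\Phi_{aa}-C_a$.

## 4. From estimation to exact computation

A lower bound for computing $\Phi$ does not by itself say anything about estimators. A single random product tests whether $\Phi=C$ (Freivalds, 1979), and a few products give the column norms of $\Phi-C$ with constant relative error. The argument must therefore use the accuracy quantitatively. The following definition does this.

Let $h=(h_i)$ be a finite list of scalar or vector valued polynomial maps on $\mathbb R^N$, all homogeneous of the same degree $\delta\ge1$. We call $h$ *$\beta$-sensitive* if there are weights $\rho_i>0$, depending continuously on a positive definite matrix $\Sigma$, such that:

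- $\sum_i\rho_i\,\mathbb E\|h_i(e)\|^2\le1$ for $e\sim\mathcal N(0,\Sigma)$;
- $\sum_i\rho_i\,\mathbb E\|h_i(e')-\mathbb Eh_i(e')\|^2\ge\beta$ for every Gaussian $e'$ whose covariance has trace at least $\frac14\operatorname{tr}\Sigma$.

Here $e'$ may be degenerate and may have any mean.

**Lemma 4.1.** *The single map $h(e)=e$ is $\frac14$-sensitive. If the coordinates are partitioned into groups of size at most $b$, then the list of squared norms of the groups is $\frac1{24b}$-sensitive.*

Let $\psi$ be a polynomial map of degree at most $d$. We call $\psi$ *$r$-approximable* if there are a point $\theta_0$ and a sequence of division-free circuits in variables $x$ such that:

- each circuit has at most $r$ product gates, with real linear combinations free;
- the coefficients of degree at most $d$ of their outputs converge to those of $\psi(\theta_0+x)$.

**Theorem 4.2.** *Let $\psi$ be a polynomial map into $\mathbb R^N$ of degree at most $d$, and let $h$ be $\beta$-sensitive. Suppose that a randomized algorithm of cost $T$ satisfies*

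$$\mathbb E\|\hat h_i-h_i(\psi(\theta)-C)\|^2\le\frac\beta6\,\|h_i(\psi(\theta)-C)\|^2$$

*for all $i$ and all inputs $(\theta,C)$. Then $\psi$ is $O(d^2T\log 2N)$-approximable.*

The idea is to run the algorithm on $C=\psi(\theta)-te$, with $e$ Gaussian and $t\to0$. We show that the limiting output is constant on certain affine subspaces of values of $e$, and that $e$ remains Gaussian on each of them. An accurate algorithm must make these subspaces small.

Back-propagating through the algorithm itself then yields one cheap equation for each direction that it resolves. A logarithmic number of runs supplies $N$ independent equations. Newton's method solves them and recovers $\psi$ in the limit.

## 5. Hardness of exact computation

We need a bound that survives limits and that charges almost the full factor $n=Q^j$ on top of the cost of one pass.

**Theorem 5.1.** *For each $j\ge32$ there is $c_j>0$ such that, if $\operatorname{tr}\Phi$ is $r$-approximable, then $r\ge c_jQ^{m+j-10}$.*

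### 5.1. Prices

A *placed tensor* is an array with finitely many finite indices, each located at a point of a Euclidean space. Several indices may share a point.

The following properties are contained in Section 2.2 of Zhu and Ren (2026): see their Theorem 2.1, their Lemma 2.2, and the remark on three points that follows it. They derive them from an existence theorem of OpenAI. Property (c) combines the price of a three-site diagonal tensor with monotonicity under local linear maps.

**Theorem 5.2 (Euclidean prices).** *For every prime $p$ and every finite-dimensional Euclidean space, the nonzero placed tensors over $\mathbb F_p$ can be given real prices with the following properties.*

*(a) The price of a tensor product is the sum of the prices.*

*(b) The $Q\times Q$ identity matrix with its indices at $x$ and $y$ has price $\|x-y\|\log Q$.*

*(c) A tensor $\sum_{\nu=1}^r\alpha_\nu\otimes\alpha'_\nu\otimes\alpha''_\nu$, with its three groups of indices at three points, has price at most $\log r$ times the semiperimeter of their triangle.*

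*(d) Moving an index with $Q$ values from $x$ to $y$ changes the price by at most $\|x-y\|\log Q$.*

*(e) A sum of $J$ tensors with the same placement, on a set $S$ of at least two points, has price at most the largest individual price plus $W(S)\log J$. Here $W(S)=\sqrt{2\pi}\,\mathbb E\max_{x\in S}\langle G,x\rangle$ for a standard Gaussian vector $G$.*

### 5.2. Colourings and edge vectors

Let $Y$ be the coefficient tensor of $\operatorname{tr}\Phi$. It has one index for each end of each edge of $\mathcal G$, and it is the tensor product of one identity matrix per edge.

Divide the columns of the grid into four consecutive *layers* of $L$ columns each. Mark the top vertex of every column in layers 2 and 3. A colouring of the vertices in red, blue and green is *balanced* if no colour has more than half of the marked vertices. We always name the colours so that green has the fewest marked vertices.

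A tensor with the same indices as $Y$ is *$r$-decomposable* if it has the form

$$\sum_{\pi\text{ balanced}}Z_\pi,\qquad Z_\pi=\sum_{\nu=1}^r\alpha_{\pi\nu}\otimes\alpha'_{\pi\nu}\otimes\alpha''_{\pi\nu}.\tag{4}$$

The three factors carry the indices at the vertices of the three colours of $\pi$.

**Lemma 5.3.** *If $\operatorname{tr}\Phi$ is $r$-approximable, then $Y$ is a limit of $r$-decomposable real tensors.*

Identify the colours with points of the plane:

$$\text{red}=(-\tfrac12,0),\qquad\text{blue}=(\tfrac12,0),\qquad\text{green}=(0,\tfrac1{\sqrt2}).$$

Red and blue are at squared distance $1$, and each is at squared distance $\frac34$ from green. Orient the edges, and give each edge $\eta$ a Euclidean vector $\xi_\eta$ of norm at most 1. For a colouring $\pi$, put

$$M_\pi=\sum_\eta\xi_\eta\big(\pi(\text{tail of }\eta)-\pi(\text{head of }\eta)\big)^\top .$$

**Lemma 5.4.** *Suppose that $\|M_\pi\|_F\ge\mu>0$ for every balanced $\pi$. If $Y$ is a limit of $r$-decomposable real tensors, then $r\ge cQ^{\mu-1}$, where $c>0$ depends only on the graph and the vectors.*

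**Lemma 5.5.** *The orientation and the vectors can be chosen, independently of $Q$, so that $\|M_\pi\|_F\ge m+j-9$ for every balanced $\pi$.*

These three lemmas together give Theorem 5.1.

## 6. Deriving the lower bounds

Take $j=\max(32,\lceil15/\epsilon\rceil)$. Constants in this section may depend on $j$.

**Proof of Theorem 2.1.** Use $f_{\rm ls}$, with $\psi=\Phi$ and $N=n^2$.

For (a), let $h$ be the list of squared column norms, which is $\frac1{24n}$-sensitive. Choose the largest $Q$ for which $n=Q^j\le k/144$. For (b), let $h$ be the squared Frobenius norm, which is $\frac1{24n^2}$-sensitive. Choose the largest $Q$ for which $n^2\le k/144$.

In both cases $1/k\le\beta/6$. By Theorem 4.2, an algorithm of cost $T$ makes $\Phi$, and hence $\operatorname{tr}\Phi$, $O(T\log Q)$-approximable. Theorem 5.1 gives

$$T=\Omega\!\left(\frac{Q^{m+j-10}}{\log Q}\right).$$

Since $s=O(Q^{m+3})$, this is at least $sQ^{j-14}=s\,n^{1-14/j}$ for large $Q$. We have $n=\Theta(k)$ in (a) and $n=\Theta(\sqrt k)$ in (b). As $14/j<\epsilon$, both claims follow. ∎

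**Proof of Theorem 2.2.** Use $f_{\rm ind}$ with $Q=\lfloor n^{1/j}\rfloor$, adding unused variables to reach $n$. For the diagonal, let $\psi=\operatorname{diag}\Phi$. For the trace, let $\psi=\operatorname{tr}\Phi$ and set all but one coordinate of $C$ to zero. In either case the target is $h=\psi(\theta)-C$.

An unbiased estimator as in the statement satisfies (2) after multiplication by $\gamma$, because $\gamma^2(1/\gamma-1)+(1-\gamma)^2=1-\gamma$. So in both cases we have an algorithm for (2) of cost $T+O(n)$.

Start from $\hat h=0$. Repeatedly run this algorithm on $(\theta,C+\hat h)$ with fresh randomness, and add its answer to $\hat h$. Each run has target $h-\hat h$, so it multiplies the mean squared error by at most $1-\gamma$. After $\lceil4/\gamma\rceil$ runs the error is at most $\|h\|^2/24$, and the total cost is $O((T+n)/\gamma)$.

Theorem 4.2 with $\beta=\frac14$, followed by Theorem 5.1, gives

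$$T+n=\Omega\!\left(\frac{\gamma\,Q^{m+j-10}}{\log Q}\right).$$

Since $\gamma\ge1/n$ and $m=j^2$, the term $n$ is negligible. The claim follows as before. ∎

## 7. Practical aspects

These are asymptotic worst-case results. The constants are very large, and the exponent in the size $s$ grows like $1/\epsilon$. We do not know whether the losses $k^\epsilon$ and $n^\epsilon$ can be removed.

The hard inputs have $C$ extremely close to $\psi(\theta)$. In exact arithmetic, the least-squares guarantees of CP and Hutch++ hold on these inputs as on all others, so the upper and lower bounds concern the same problem. Our results do not address additive error, bounded precision, or estimators that use transcendental operations. They also leave room for better methods on particular architectures.

## 8. Related work

The closest results on the Hessian are Theorems 4.1 and 6.1 of Martens et al. (2012). The latter rests on Raz and Shpilka (2001) and gives a subpolynomial overhead for exact computation in bounded depth. Our theorems give nearly optimal polynomial overheads, without a depth restriction, and for estimation as well as exact computation.

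Estimators that use only matrix-vector products are analysed by Bekas et al. (2007) and Baston and Nakatsukasa (2022). Wimmer et al. (2014) and Meyer et al. (2021) prove query lower bounds for trace estimation. Such bounds do not apply to an algorithm that can read the graph and its parameters. Query arguments often use the fact that a random matrix retains a Gaussian or Wishart part after adaptive queries (e.g. Braverman et al., 2020). Lemma A.2 is a counterpart of that fact for unrestricted algebraic algorithms.

Theorem 4.2 is closest to Bürgisser (2004). He used perturbation and Newton iteration to turn a test for the graph of a single polynomial, even a randomized test, into an approximate circuit. For a vector of polynomials, a randomized test only needs one random linear combination, which is why we need the sensitivity argument. Differentiating a product of tested values with the theorem of Baur and Strassen (1983) appears in randomized lower bounds such as that of Grigoriev and Karpinski (1997). That a gradient map of constant rank has affine fibres is classical (Hartman and Nirenberg, 1959).

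Euclidean prices, and their use in general circuit lower bounds for paths, trees and grids, are due to OpenAI. We rely on the account of Zhu and Ren (2026), who use them to prove a bound of $q^{(1/2-o(1))\sqrt d}$ for the Nisan–Wigderson polynomial of degree $d$ over $q$ symbols. Lemma 5.3 is a marked version of their Lemma 3.2. Lemma 5.4 follows their tensor power transfer (Lemma 2.3 and Proposition 2.4) and the device of moving production points described there. Our addition to that method is Lemma 5.5, which makes the $j$ wrap edges count almost in full.

## References

R. Baston and Y. Nakatsukasa. Stochastic diagonal estimation: probabilistic bounds and an improved algorithm. arXiv:2201.10684, 2022.

W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22, 1983.

C. Bekas, E. Kokiopoulou and Y. Saad. An estimator for the diagonal of a matrix. *Applied Numerical Mathematics*, 57, 2007.

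M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

P. Bürgisser. The complexity of factors of multivariate polynomials. *Foundations of Computational Mathematics*, 4, 2004.

O. Chapelle and D. Erhan. Improved preconditioner for Hessian free optimization. *NIPS Workshop on Deep Learning and Unsupervised Feature Learning*, 2011.

R. Freivalds. Fast probabilistic algorithms. *MFCS*, 1979.

D. Grigoriev and M. Karpinski. Randomized $\Omega(n^2)$ lower bound for knapsack. *STOC*, 1997.

P. Hartman and L. Nirenberg. On spherical image maps whose Jacobians do not change sign. *American Journal of Mathematics*, 81, 1959.

J. Martens, I. Sutskever and K. Swersky. Estimating the Hessian by back-propagating curvature. *ICML*, 2012. arXiv:1206.6464.

R. Meyer, C. Musco, C. Musco and D. Woodruff. Hutch++: optimal stochastic trace estimation. *SOSA*, 2021.

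B. Pearlmutter. Fast exact multiplication by the Hessian. *Neural Computation*, 6, 1994.

R. Raz and A. Shpilka. Lower bounds for matrix product, in bounded depth circuits with arbitrary gates. *STOC*, 2001.

K. Wimmer, Y. Wu and P. Zhang. Optimal query complexity for estimating the trace of a matrix. *ICALP*, 2014.

Z. Zhu and J. Ren. General arithmetic circuit lower bounds for the Nisan–Wigderson polynomial. arXiv:2612.29936, 2026.

## Appendix A. Proofs for Section 4

### A.1. Proof of Lemma 4.1

For $h(e)=e$, take $\rho=1/\operatorname{tr}\Sigma$. Both conditions are immediate.

For squared group norms, let $\sigma_i$ be the trace of the $i$-th diagonal block of $\Sigma$, and take $\rho_i=1/(3\sigma_i\operatorname{tr}\Sigma)$. The Gaussian fourth moment formula gives $\mathbb Eh_i(e)^2\le3\sigma_i^2$, which proves the first condition.

Let $e'$ have covariance $\Sigma'$, with diagonal blocks $\Sigma'_i$ of trace $\sigma'_i$. Whatever its mean,

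$$\operatorname{Var}h_i(e')\ge2\|\Sigma_i'\|_F^2\ge2\sigma_i'^2/b .$$

If $\operatorname{tr}\Sigma'\ge\frac14\operatorname{tr}\Sigma$, then the Cauchy–Schwarz inequality gives

$$\sum_i\rho_i\operatorname{Var}h_i(e')\ge\frac2{3b\operatorname{tr}\Sigma}\sum_i\frac{\sigma_i'^2}{\sigma_i}\ge\frac2{3b}\Big(\frac{\operatorname{tr}\Sigma'}{\operatorname{tr}\Sigma}\Big)^2\ge\frac1{24b}.\qquad∎$$

### A.2. Running a tree near the graph of $\psi$

Fix a tree of depth at most $\Delta$. Run it on the input $(\theta,\psi(\theta)-te)$ with $t>0$, and put $\tau=t^{1/2^\Delta}$.

**Lemma A.1.** *Up to a null set, the space of pairs $(\theta,e)$ is a disjoint union of countably many connected open sets, called cells. Each cell $\Omega$ has the following properties.*

*(i) For small $t$, locally uniformly on $\Omega$, the run follows a path that depends only on $\Omega$. Every value on this path is either identically zero or of the form*

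$$y_\nu=\tau^{a_\nu}q_\nu(\theta,e,\tau),\qquad a_\nu\in\mathbb Z .$$

*Here $q_\nu$ is analytic near $\Omega\times\{0\}$, and $\ell_\nu=q_\nu(\cdot,\cdot,0)$ has no zero in $\Omega$.*

*(ii) Each $\ell_\nu$ lies in the ring generated by the polynomials in $(\theta,e)$ and the functions $|\ell_{\nu'}|^{\pm1/2}$ with $\nu'<\nu$.*

*(iii) If a half-open segment lies in $\Omega$ and all $\ell_\nu$ are constant on it, then its missing endpoint lies in $\Omega$.*

*Proof.* Start at the root with the whole space as one cell, and refine the cells step by step. We maintain that every value is a convergent Laurent series in $\tau$, whose coefficients lie in the ring generated by polynomials and the functions $|\ell_\nu|^{\pm1/2}$ found so far.

Loads, sums and products preserve this form. Reciprocals and square roots preserve it by the geometric and binomial series, because the leading coefficient of a nonzero operand has no zero on the cell. After $i$ square roots all exponents of $t$ lie in $2^{-i}\mathbb Z$, so the exponents of $\tau$ remain integers.

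If the new value is not identically zero, let $\ell_\nu$ be its first coefficient that is not identically zero. This function is analytic on a connected open set, so its zero set is null. Remove that set, and split the rest of the cell into connected components. At a branch, the sign of the tested value is then fixed on each cell for small $t$. This proves (i) and (ii).

For (iii), follow the refinements in order. Suppose the endpoint lies in the current cell. The next $\ell_\nu$ is continuous on that cell and is a nonzero constant on the segment. So it is nonzero at the endpoint, and the closed segment lies in a single component of the refinement. ∎

For each cell, choose real numbers $w_\nu$ that are linearly independent over $\mathbb Q$, and put

$$F(\theta,e)=\sum_\nu w_\nu\log|\ell_\nu(\theta,e)|,\qquad K(\theta,e)=\ker\nabla_e^2F(\theta,e).$$

Call a point *regular* if $\nabla_e^2F$ has there its largest rank over the cell. By analyticity, almost every point is regular.

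**Lemma A.2.** *Fix $\theta$ and a cell $\Omega$. Let $O$ be the set of $e$ for which $(\theta,e)$ is a regular point of $\Omega$. Then the affine subspaces $e+K(\theta,e)$, called sheets, partition $O$, and every $\ell_\nu$ is constant on each sheet.*

*Moreover, let $e\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Given that $e\in O$, and given its sheet, $e$ is Gaussian with covariance*

$$B(B^\top\Sigma^{-1}B)^{-1}B^\top,\tag{5}$$

*where the columns of $B$ are an orthonormal basis of $K(\theta,e)$.*

*Proof.* We omit $\theta$, and write $\varrho$ for the rank of $\nabla^2F$ on the open set $O$.

*The fibres of $\nabla F$ are affine.* By the constant rank theorem, $\nabla F$ maps a neighbourhood of any $e_0\in O$ onto a manifold of dimension $\varrho$, with connected fibres tangent to $K$. As $\nabla^2F$ is symmetric, $K(e)$ is the normal space of this manifold at $\nabla F(e)$. It is therefore constant along each fibre. So the fibre through $e_0$ is an open piece of $e_0+K(e_0)$, and $F$ is affine on it.

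*Each $\ell_\nu$ is constant on the sheet.* Take a line through $e_0$ in the sheet, with parameter $\lambda$. Near $e_0$ we have

$$\sum_\nu w_\nu\,\frac{d\ell_\nu}{\ell_\nu}=c\,d\lambda$$

for a constant $c$. By Lemma A.1(ii), the $\ell_\nu$ are algebraic functions of $\lambda$. They and $\lambda$ are thus meromorphic on a common compact connected Riemann surface, and the identity holds on all of it.

The form $d\lambda$ has no residues, so $\sum_\nu w_\nu\operatorname{ord}_P\ell_\nu=0$ at every point $P$. The orders are integers and the $w_\nu$ are independent over $\mathbb Q$, so all the orders vanish. Hence every $\ell_\nu$ is constant near $e_0$ on the line. By analyticity and Lemma A.1(iii), the whole line lies in the cell and the $\ell_\nu$ are constant on it. The same then holds for the whole sheet.

The ring generated by polynomials and all the $|\ell_\nu|^{\pm1/2}$ is closed under differentiation, by induction using Lemma A.1(ii). It therefore contains the entries of $\nabla F$ and $\nabla^2F$. Every element of this ring restricts to a polynomial on a sheet. In particular $\nabla F$, being constant on an open piece of the sheet, is constant on all of it.

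*Volume is not distorted along sheets.* Let $g$ consist of $\varrho$ components of $\nabla F$ with independent differentials at $e_0$. Choose a smooth local section $\phi$ through $e_0$, with values in $O$ and $g(\phi(u))=u$. Choose a smooth orthonormal basis $B(u)$ of $K(\phi(u))$, and put

$$X(u,\lambda)=\phi(u)+B(u)\lambda,\qquad\lambda\in\mathbb R^{N-\varrho}.$$

Then $g(X(u,\lambda))=u$ for all $\lambda$, so $X$ is injective. Differentiating gives

$$\begin{pmatrix}Dg(X)\\B^\top\end{pmatrix}DX=\begin{pmatrix}I&0\\ *&I\end{pmatrix}.$$

For fixed $u$, the determinants of the two factors on the left are polynomials in $\lambda$ whose product is 1. Both are therefore nonzero and independent of $\lambda$.

The first determinant shows that $\nabla^2F$ has rank $\varrho$ on the whole sheet. So the sheet lies in $O$, and $K$ is its direction space at each of its points. The sheets thus partition $O$.

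The second determinant shows that $X$ is a diffeomorphism onto an open union of sheets, with Jacobian depending only on $u$. On this set, the conditional density of $e$ given $u$ is proportional to the density of $\mathcal N(0,\Sigma)$ restricted to the sheet. That is a Gaussian with covariance (5). Countably many such open sets cover $O$. Removing from each the earlier ones leaves disjoint measurable unions of sheets, which completes the proof. ∎

### A.3. Collecting enough equations

**Lemma A.3.** *Under the hypotheses of Theorem 4.2, there are a point $\theta_0$ and at most $1+\log_2N$ triples, each consisting of a tree, one of its cells $\Omega_i$ and a vector $e_i$, with the following properties. Each $(\theta_0,e_i)$ lies in $\Omega_i$, the path of $\Omega_i$ has length at most $9T$, and*

$$\bigcap_iK_i(\theta_0,e_i)=0 .$$

*Proof.* We add the triples one at a time. We maintain a nonempty bounded open set $\Theta$ such that $(\theta,e_i)\in\Omega_i$ for all $\theta\in\Theta$, and such that $\mathcal K(\theta)=\bigcap_iK_i(\theta,e_i)$ has constant dimension $D$ on $\Theta$. Initially $\mathcal K=\mathbb R^N$. It suffices to show that, when $D\ge1$, one more triple brings the dimension below $D/2$.

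Let $\Pi(\theta)$ be the orthogonal projection onto $\mathcal K(\theta)$, which is continuous on $\Theta$. Put

$$\Sigma(\theta)=\Pi(\theta)+\frac{I-\Pi(\theta)}N,\qquad\text{so that}\qquad\operatorname{tr}\Sigma\le2D .$$

Draw $\theta$ uniformly from $\Theta$, and then draw $e\sim\mathcal N(0,\Sigma(\theta))$. Run the algorithm on $(\theta,\psi(\theta)-te)$. With the weights belonging to $\Sigma(\theta)$, homogeneity gives

$$\mathbb E\sum_i\rho_i\|t^{-\delta}\hat h_i-h_i(e)\|^2\le\beta/6 .$$

Let $t\to0$ along a sequence, and apply Fatou's lemma to this error and to the path length. By Markov's inequality, some fixed tree has expected limiting error at most $\beta/2$ and expected limiting path length at most $3T$. We work with that tree and its cells.

By Lemma A.1, each coordinate of $t^{-\delta}\hat h$ has a limit in $[-\infty,\infty]$, determined by the cell and the values $\ell_\nu$. By Lemma A.2, this limit is constant on each sheet. The conditional limiting error on a sheet is therefore at least the weighted conditional variance of $h(e)$.

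Put $D'=\dim(\mathcal K(\theta)\cap K(\theta,e))$. Since $\Sigma$ is the identity on $\mathcal K(\theta)$, the matrix $B^\top\Sigma^{-1}B$ has the eigenvalue 1 with multiplicity at least $D'$. So the covariance (5) has trace at least $D'$. On a sheet with $D'\ge D/2$, this trace is at least $\frac14\operatorname{tr}\Sigma$, and sensitivity makes the conditional error at least $\beta$. Hence $D'\ge D/2$ has probability at most $\frac12$.

The path is longer than $9T$ with probability at most $\frac13$. So some regular point $(\theta_1,e)$ avoids both events. Add the tree, the cell of this point and the vector $e$ to the list. Near $\theta_1$, the dimension of the new intersection is at most its value at $\theta_1$. Take as the new $\Theta$ an open subset of such a neighbourhood on which this dimension is smallest. ∎

### A.4. Proof of Theorem 4.2

Take the triples of Lemma A.3, with a common $\Delta$. Regard the path of $\Omega_i$ as a straight-line program in $(\theta,C)$, replacing its identically zero values by the constant 0. Over the remaining values, define

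$$\Lambda_i(\theta,C)=\sum_\nu w_\nu\log|y_\nu(\theta,C)|.$$

For small $t$, this is analytic near $(\theta_0,\psi(\theta_0)-te_i)$. Reverse-mode differentiation computes $\nabla_C\Lambda_i$ in $O(T)$ steps. No logarithm is evaluated, since only the derivatives $w_\nu/y_\nu$ are needed.

Substituting $C=\psi(\theta)-tu$ and using Lemma A.1, we obtain

$$-t\,(\nabla_C\Lambda_i)(\theta,C-te_i)=\nabla_e\sum_\nu w_\nu\log|q_\nu|\ \Big|_{(\theta,\,e_i+u,\,\tau)}.\tag{6}$$

The right side is analytic in $(\theta,u,\tau)$ near $(\theta_0,0,0)$. Its derivative in $u$ at that point is $\nabla_e^2F_i(\theta_0,e_i)$. These matrices have no common nonzero kernel vector. We can therefore select $N$ components from the maps (6) whose joint derivative in $u$ is invertible. Write the selected components as $E_t(\theta,C)=\tilde E(\theta,u,\tau)$.

The implicit function theorem gives an analytic function $u(\theta,\tau)$ near $(\theta_0,0)$ with

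$$\tilde E(\theta,u(\theta,\tau),\tau)=\tilde E(\theta_0,0,\tau),\qquad u(\theta_0,\tau)=0 .$$

Thus $C_t(\theta)=\psi(\theta)-t\,u(\theta,\tau)$ solves $E_t(\theta,C)=c_t$, where $c_t=E_t(\theta_0,\psi(\theta_0))$. Since $u$ is analytic at $\tau=0$, each Taylor coefficient of $C_t$ at $\theta_0$ converges to that of $\psi$ as $t\to0$.

It remains to compute $C_t(\theta_0+x)$ through degree $d$ for a fixed small $t$. The constant matrix $J_t=\partial_CE_t(\theta_0,\psi(\theta_0))$ is invertible. Working with power series in $x$, iterate

$$C^{(0)}=\psi(\theta_0),\qquad C^{(a+1)}=C^{(a)}-J_t^{-1}\big(E_t(\theta_0+x,C^{(a)})-c_t\big).$$

Along the solution, $\partial_CE_t=J_t+O(x)$. Each step therefore raises the order of the error by at least one, and $C^{(d)}$ is correct through degree $d$.

One evaluation of $E_t$ uses $O(T\log2N)$ nonlinear operations. Every divisor and radicand has a nonzero constant term. Replace each reciprocal and square root by its Taylor polynomial of degree $d$ about that constant term. This costs $O(d)$ products per operation and changes no coefficient of degree at most $d$. Multiplication by $J_t^{-1}$ is linear and hence free. The resulting division-free circuit has $O(d^2T\log2N)$ product gates, independently of $t$. ∎

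## Appendix B. Proofs for Section 5

### B.1. Proof of Lemma 5.3

For a polynomial $P(x)$ and a vertex set $U$, let $P_U$ be the tensor of coefficients of the monomials that have exactly one variable from each vertex of $U$ and no other variable. Then

$$(PP')_U=\sum_{U_1\sqcup U_2=U}P_{U_1}\otimes P'_{U_2}.\tag{7}$$

Call $U$ *heavy* if it contains more than half of the marked vertices.

Consider a circuit whose product gates compute $P_\nu P'_\nu$ for $\nu\le r$. Let $\mathcal M$ be the linear space of tensors

$$\sum_{(U_1,U_2,U_3)}\ \sum_{\nu=1}^r(P_\nu)_{U_1}\otimes(P'_\nu)_{U_2}\otimes\alpha_{\nu,U_1,U_2}.\tag{8}$$

Here the outer sum is over ordered partitions of the vertices with no heavy part, and the last factor is an arbitrary tensor on $U_3$. These ordered partitions are the objects $\pi$ that index the sum (4), each with the name green given to a part with the fewest marked vertices. There are at most $3^d$ of them. Thus every tensor in $\mathcal M$ is $r$-decomposable.

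We claim that $P_U\otimes\alpha\in\mathcal M$ for every polynomial $P$ computed in the circuit, every heavy $U$, and every tensor $\alpha$ on the complement of $U$. We use induction along the circuit.

For constants and variables, $P_U=0$ because $|U|\ge2$. Linear combinations preserve the claim. At a product gate, expand by (7). A term in which $U_1$ or $U_2$ is heavy lies in $\mathcal M$ by induction. Any other term already has the form (8), since the complement of $U$ is not heavy.

Now take $P$ to be the output and $U$ to be the whole vertex set. For an approximating sequence of circuits, the tensors $P_U$ converge to $(\operatorname{tr}\Phi(\theta_0+x))_U=Y$. ∎

### B.2. Proof of Lemma 5.4

Make every $\xi_\eta$ a unit vector by adding a component in a new direction private to $\eta$. This does not decrease any $\|M_\pi\|_F$.

Let $R$ be the number of edges. Place the tail index of $\eta$ at $R\xi_\eta$ and its head index at $-R\xi_\eta$, and let $S$ be the set of these points. In tensor powers, put all copies of an index at the same point. Over every $\mathbb F_p$, properties (a) and (b) give $Y^{\otimes K}$ the price $2KR^2\log Q$.

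*Transfer to a prime field.* Treat the entries of all the factors in (4) as indeterminates, say $b$ of them. For each list $(\pi_1,\dots,\pi_K)$, expand $Z_{\pi_1}\otimes\dots\otimes Z_{\pi_K}$ as a polynomial in these indeterminates. Its coefficients are integer tensors, which we call *pieces*. In total there are at most $3^{dK}(K+1)^b$ pieces.

Different colours and different $\pi$ use disjoint sets of indeterminates. Hence a piece is a tensor product with one factor for each $\pi$ in its list. If $\pi$ occurs $K_\pi$ times, its factor is a sum of $r^{K_\pi}$ products across the three colours of $\pi$.

The real span of the pieces contains the $K$-th power of every $r$-decomposable tensor. Being closed, it contains $Y^{\otimes K}$. All these tensors have integer entries, so $Y^{\otimes K}$ is a rational combination of pieces. Reduce this identity modulo a prime that divides no denominator. Discard the zero terms, and absorb the coefficients into the pieces.

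*The price of a piece.* Consider the factor belonging to $\pi$. First put the indices of each colour $c\in\mathbb R^2$ at the point $y_c=M_\pi c/\|M_\pi\|_F$. Note that $\|y_c\|\le1$.

Let $a$ and $a'$ be the two columns of $M_\pi/\|M_\pi\|_F$, so that $\|a\|^2+\|a'\|^2=1$. The triangle of the points $y_c$ has perimeter

$$\|a\|+\Big\|\frac a2+\frac{a'}{\sqrt2}\Big\|+\Big\|\frac a2-\frac{a'}{\sqrt2}\Big\|\le\|a\|+\sqrt{\|a\|^2+2\|a'\|^2}\le2,$$

by two applications of the Cauchy–Schwarz inequality. By (c), the factor has price at most $K_\pi\log r$ in this position.

Now move the indices to their places in $S$. For a unit vector $\xi$ and $\|y\|\le1$,

$$\|R\xi-y\|\le R-\langle\xi,y\rangle+\frac1{2R}.$$

The total distance moved, per copy, is therefore at most

$$2R^2+1-\sum_\eta\big\langle\xi_\eta,\;y_{\pi(\text{tail of }\eta)}-y_{\pi(\text{head of }\eta)}\big\rangle=2R^2+1-\|M_\pi\|_F .$$

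By (d) and (a), every piece has price at most $K\big(\log r+(2R^2+1-\mu)\log Q\big)$.

*Comparison.* Property (e) now gives

$$2KR^2\log Q\le K\big(\log r+(2R^2+1-\mu)\log Q\big)+W(S)\big(dK\log3+b\log(K+1)\big).$$

The prime does not appear in this inequality. Dividing by $K$ and letting $K\to\infty$ gives $\log r\ge(\mu-1)\log Q-W(S)\,d\log3$. ∎

### B.3. Proof of Lemma 5.5

*The vectors.* Let $\omega=(t_1,t_2,t_3,t_4)$ consist of one column from each layer, chosen uniformly and independently. We use the Euclidean space of functions from these choices to $\mathbb R^3$, with squared norm $\mathbb E_\omega\|\cdot\|^2$. Let $u_1,u_2,u_3$ be the standard basis of $\mathbb R^3$.

Orient the horizontal edges from left to right, and the wrap edges from the last column to the first. For such an edge $\eta$, put

$$\xi_\eta(\omega)=\begin{cases}u_i&\text{if }\eta\text{ lies between columns }t_i\text{ and }t_{i+1},\ i=1,2,3,\\-u_2&\text{otherwise, if }\eta\text{ is in one of the first }j\text{ rows},\\0&\text{otherwise.}\end{cases}$$

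The wrap edges fall under the second case. Orient the vertical edges arbitrarily, and give each one a unit vector in a new direction of its own. All the vectors have norm at most 1.

*Reduction to four random colours.* Fix a balanced $\pi$, and put $\kappa=j/m\le\frac1{32}$. Let $c_i$ be the colour of the top vertex of column $t_i$. The $c_i$ are independent, and balance says that

$$\Pr(c_2=c)+\Pr(c_3=c)\le1\qquad\text{for each colour }c.\tag{9}$$

The three sums in (9) total 2, and the sum for green is the smallest.

Suppose the four chosen columns are all monochromatic. Then the sum defining $M_\pi$ telescopes along each row, and its value at $\omega$ is

$$m\,u_1(c_1-c_2)^\top+u_2\big(m(c_2-c_3)+j(c_1-c_4)\big)^\top+m\,u_3(c_3-c_4)^\top .$$

This has squared norm $m^2\Gamma$, where

$$\Gamma=\|c_1-c_2\|^2+\|c_2-c_3+\kappa(c_1-c_4)\|^2+\|c_3-c_4\|^2\le4 .$$

Suppose that $\nu$ columns of the grid are not monochromatic. The probability of choosing one of them is at most $\nu/L$. Each of them contains a vertical edge with differently coloured ends, which adds at least $\frac34$ to $\|M_\pi\|_F^2$. Since $L=6m^2$,

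$$\|M_\pi\|_F^2\ge m^2\Big(\mathbb E\Gamma-\frac{4\nu}L\Big)+\frac{3\nu}4\ge m^2\,\mathbb E\Gamma .\tag{10}$$

*Bounding $\mathbb E\Gamma$.* We show that $\mathbb E[\Gamma\mid c_1,c_4]\ge1+2\kappa-16\kappa^2$ in all cases. Put $\Gamma_0=\sum_{i=1}^3\|c_i-c_{i+1}\|^2$, so that $\Gamma\ge\Gamma_0-2\kappa$. Note that the squared distances $1,\frac34,\frac34$ between the colours satisfy the triangle inequality.

**Case 1: $c_1=c_4$.** Here $\Gamma=\Gamma_0$. By (9), $\Pr(c_2\ne c_1)+\Pr(c_3\ne c_4)\ge1$, and

$$\Pr(c_2=c_3)\le\tfrac14\sum_c\big(\Pr(c_2=c)+\Pr(c_3=c)\big)^2\le\tfrac12 .$$

So the conditional mean is at least $\frac34\cdot\frac32=\frac98\ge1+2\kappa$.

**Case 2: $c_1\ne c_4$, and one of them is green.** The remaining colour has sum at least $\frac12$ in (9). It therefore appears among $c_2,c_3$ with probability at least $1-(\frac34)^2=\frac7{16}$. We always have $\Gamma_0\ge\frac34$, and we have $\Gamma_0\ge\frac74$ when that colour appears. So the conditional mean is at least $\frac{19}{16}-2\kappa\ge1+2\kappa$.

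**Case 3: $c_1$ is red and $c_4$ is blue.** The reverse case is symmetric. There are three kinds of outcome:

- If $(c_2,c_3)$ is (red, blue), then $\Gamma\ge1+2\kappa$.
- If it is (red, red) or (blue, blue), then $\Gamma\ge1$.
- Otherwise $\Gamma_0\ge\frac32$, and so $\Gamma\ge1+2\kappa+\frac14$.

Let $x=\min\{\Pr(c_2\ne\text{red}),\Pr(c_3\ne\text{blue})\}$. Using (9), we have $\Pr(c_3=\text{red})\le x$ and $\Pr(c_2=\text{blue})\le x$. So the second kind has probability at most $2x$. The third kind occurs whenever $c_2\ne\text{red}$ and $c_3\ne\text{blue}$, so it has probability at least $x^2$. The conditional mean is thus at least

$$1+2\kappa-4\kappa x+\frac{x^2}4\ge1+2\kappa-16\kappa^2 .$$

Finally, combine these cases with (10). Since $m=j^2$ and $j\ge32$,

$$\|M_\pi\|_F^2\ge m^2+2mj-16j^2\ge(m+j-9)^2 .\qquad∎$$
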